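\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cv}{\trianglerighteq}
\newcommand{\tw}{\mathsf{t}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Divergences that make Bayes' rule variational]{Data-processing divergences that make Bayes' rule variational: the classical rule and three quantum rules}
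\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 62B11; Secondary 81P17, 94A17, 62B15, 62F15}

\keywords{Bayes' rule; R\'enyi divergence; variational free energy; L\"uders rule; Petz recovery; fidelity; characterization theorem}

\begin{abstract}
Let $p$ be a strictly positive distribution on a finite set and $u$ a log-likelihood. The posterior $\pi\propto pe^{u}$ minimizes $D(Q\,\|\,p)-\E_Q[u]$. We determine what can replace the Kullback--Leibler term when the second term may change with it. Let $A(Q,p)$ be real-valued on strictly positive pairs of every finite size, vanish for $Q=p$, and obey data processing. We prove that some function $B$ makes the posterior a minimizer of $A(Q,p)+B(Q,u)$ for all $p,u$ if and only if $A$ is a mixture of R\'enyi divergences of either orientation plus a convex nondecreasing function of Hilbert's projective distance. Under the same hypotheses we solve the problem for positive definite density matrices and three quantum forms of Bayes' rule. The Gibbs rule $\exp(\log p+u)$ admits exactly the mixtures of log-Euclidean R\'enyi divergences of orders in $[0,1]$. The other two rules each admit one divergence, up to scale: the negative log-fidelity for the L\"uders rule $e^{u/2}pe^{u/2}$, and the sandwiched R\'enyi divergence of order two for the Petz rule $p^{1/2}e^{u}p^{1/2}$. We assume no additivity, convexity or continuity of $A$, and nothing about the form of $B$ or the optimal value.
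\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $p$ be a strictly positive probability distribution on a finite set and let $u$ be a log-likelihood. Bayes' rule produces
\[
\pi_{p,u}=p\,e^{u-\Psi_p(u)},\qquad \Psi_p(u)=\log\E_p[e^u],
\]
and this posterior minimizes the free energy $D(Q\,\|\,p)-\E_Q[u]$ over trial distributions $Q$. The free energy has the separable form
\begin{equation}\label{eq:sep}
A(Q,p)+B(Q,u),
\end{equation}
with a complexity term that ignores the data and an accuracy term that ignores the prior.

Rubin \cite{Rubin} proved that the free energy is the only objective \eqref{eq:sep} that is minimized at the posterior and has minimum value $-\Psi_p(u)$. The requirement on the value is appropriate for computing the evidence. When the objective serves to justify an update, or to approximate a posterior, it is the minimizer that matters. We therefore ask: for which measures of change $A$ is there any accuracy term $B$ that makes Bayes' rule optimal?

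Some condition on $A$ is needed, since for instance a function of $Q$ can be moved between the two terms. We ask only that $A$ be a finite divergence, defined in every finite size, that obeys data processing. Theorem~\ref{thm:classical} then gives the complete answer. The possible $A$ are the mixtures of R\'enyi divergences, to which one may add a convex nondecreasing function of Hilbert's projective distance. Apart from that term, optimality of Bayes' rule forces additivity over independent systems, a property usually taken as an axiom.

In quantum theory both sides of the question are ambiguous. There are many extensions of each R\'enyi divergence, and there are competing versions of Bayes' rule. We consider three:
\begin{equation}\label{eq:rules}
T^{\mathrm G}_up=\exp(\log p+u),\qquad
T^{\mathrm L}_up=e^{u/2}p\,e^{u/2},\qquad
T^{\mathrm P}_up=p^{1/2}e^{u}p^{1/2},
\end{equation}
each followed by normalization. The first perturbs a Gibbs state and is the rule of Warmuth and Kuzmin \cite{WK}. The second is the L\"uders state after a measurement outcome with effect proportional to $e^u$. The third is the state retrodicted from that outcome by the Petz map \cite{Petz,LS}. Theorem~\ref{thm:quantum} lists the data-processing divergences on positive definite states that make each rule optimal. For the first they are the mixtures of log-Euclidean R\'enyi divergences of orders in $[0,1]$. For the other two the classical continuum of orders collapses to a point. The L\"uders rule determines the fidelity, and the Petz rule determines the sandwiched divergence of order two.

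\subsection*{Relation to prior work}
The variational reading of Bayes' rule was promoted by Zellner \cite{Zellner} and underlies generalized variational inference \cite{KJD}. Bissiri, Holmes and Walker \cite{BHW}, and more recently McAlinn and Takanashi \cite{MT}, single out the Kullback--Leibler divergence among $f$-divergences when the accuracy term is an expected loss. From \cite{Rubin} we take the formulation with an arbitrary $B$ and the idea of telescoping along small tilts. The theorem of \cite{Rubin} is not a special case of ours, because it holds on a single finite set and does not assume data processing.

The sufficiency statements are largely known. For one classical R\'enyi divergence the variational formula is due to Atar, Chowdhary and Dupuis \cite{ACD}, and for the fidelity it is Alberti's inequality \cite{Alberti}. Our contribution is the converse.

Mu, Pomatto, Strack and Tamuz \cite{MPST} showed that additive data-processing divergences are R\'enyi mixtures. We use their theorem once additivity has been derived. In the quantum case additivity and data processing leave a very large class \cite{Haapasalo}, recently described at each order by Roy \cite{Roy}, so those axioms do not select a divergence. The minimum change principles of \cite{BBS,AT,LW} start from a chosen divergence between processes and compute the resulting update. Here the update of states is given and the divergence is unknown. We know of no earlier classification in this direction.

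\subsection*{Organization}
Section~\ref{sec:setting} gives notation and the results we quote, and Section~\ref{sec:identities} gives the basic variational principles. The theorems are stated in Section~\ref{sec:statements} and proved in Sections~\ref{sec:proofc} and~\ref{sec:proofq}. Section~\ref{sec:sharp} tests the hypotheses, and Section~\ref{sec:discussion} comments on the results.

\section{Setting}\label{sec:setting}

A \emph{state} is a positive definite complex matrix of trace one, of any finite size. A \emph{log-weight} is a Hermitian matrix, and a \emph{channel} is a completely positive trace-preserving map. In the \emph{classical setting} all matrices are diagonal and are identified with vectors, channels are stochastic matrices, and the rules \eqref{eq:rules} coincide.

For a given rule $T$, the \emph{target} is $\pi_{p,u}=T_up/\Tr T_up$. Each rule is defined for all positive definite $p$, respects direct sums, and satisfies $T_{u+\tau}(\lambda p)=\lambda e^{\tau}T_up$ for scalars $\tau$ and $\lambda>0$. The equation $Q=T_up$ can be solved uniquely and smoothly for either $u$ or $p$. For the last two rules this holds because $gXg=Y$ has the unique positive definite solution $g=X^{-1/2}(X^{1/2}YX^{1/2})^{1/2}X^{-1/2}$.

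Put $c_\alpha=\max\{\alpha,1-\alpha\}$ and, for real $\alpha\neq0,1$,
\[
R_\alpha(Q,p)=\frac{c_\alpha}{\alpha(\alpha-1)}\log\Tr\exp\bigl(\alpha\log Q+(1-\alpha)\log p\bigr).
\]
By continuity $R_1=D(Q\,\|\,p)=\Tr Q(\log Q-\log p)$ and $R_0=D(p\,\|\,Q)$. These are the log-Euclidean R\'enyi divergences, in a symmetric normalization. Classically, $R_\alpha$ is the usual R\'enyi divergence $D_\alpha(Q\,\|\,p)$ for $\alpha\ge\frac12$ and is $D_{1-\alpha}(p\,\|\,Q)$ for $\alpha\le\frac12$. In the classical setting we also put
\[
R_{\infty}=\max\log\frac Qp,\qquad R_{-\infty}=\max\log\frac pQ,\qquad h=R_\infty+R_{-\infty}.
\]
Thus $h$ is Hilbert's projective distance, and $0\le R_\alpha\le h$. In the quantum setting we put
\[
S_{\mathrm L}(Q,p)=-\log\Tr\bigl[(p^{1/2}Qp^{1/2})^{1/2}\bigr],\qquad
S_{\mathrm P}(Q,p)=\log\Tr\bigl[(p^{-1/4}Qp^{-1/4})^{2}\bigr].
\]
Classically every $R_\alpha$ obeys data processing. Under quantum channels so do $S_{\mathrm L}$ and $S_{\mathrm P}$ \cite{FL}, and $R_\alpha$ for $0\le\alpha\le1$ \cite{MO}.

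The \emph{measure of a pair} $(Q,p)$ of positive vectors is $\sum_xp(x)\delta_{\log(Q(x)/p(x))}$. A positive measure $\mu$ on $\R$ is \emph{normalized} if $\int d\mu=\int e^a\,d\mu(a)=1$. For compactly supported signed measures, write $\mu\preceq\nu$ if $\int f(e^a)\,d\mu\le\int f(e^a)\,d\nu$ for every convex $f$ on $(0,\infty)$. Equivalently, the two measures give the same integrals to $1$ and $e^a$, and $C_\mu\le C_\nu$, where
\[
C_\mu(k)=\int(e^a-e^k)_+\,d\mu(a).
\]
Convolution with a positive measure preserves this order. We quote three theorems.

\begin{itemize}
\item \emph{Blackwell} \cite{Blackwell}. If two pairs of positive vectors have measures $\mu\preceq\nu$, a stochastic matrix maps the second pair to the first.
\item \emph{Mu--Pomatto--Strack--Tamuz} \cite[Theorem 2]{MPST}. Call a pair of probability measures bounded if their relative density is bounded above and away from zero. Let a $[0,\infty]$-valued function of pairs on Polish spaces vanish on the diagonal, be additive on products, not increase under measurable maps, and be finite on bounded pairs. Then on bounded pairs it equals $\int R_\alpha\,dm(\alpha)$ for a finite positive Borel measure $m$ on $[-\infty,\infty]$.
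\item \emph{Stahl} \cite{Stahl}. For Hermitian $y,u$ there is a positive measure $\mu$, supported in the convex hull of the spectrum of $u$, with $\Tr e^{y+su}=\int e^{sa}\,d\mu(a)$ for all real $s$.
\end{itemize}

\section{The variational principles}\label{sec:identities}

\begin{proposition}\label{prop:principles}
Each of the following functions of the state $Q$ has the target of the indicated rule as its unique minimizer:
\begin{align*}
&R_\alpha(Q,p)+B_\alpha(Q,u),\quad\alpha\in\R,&&\text{for }T^{\mathrm G},\\
&S_{\mathrm L}(Q,p)+\tfrac12\log\Tr Qe^{-u/2}&&\text{for }T^{\mathrm L},\\
&S_{\mathrm P}(Q,p)-2\log\Tr Qe^{u}&&\text{for }T^{\mathrm P}.
\end{align*}
Here $B_\alpha(Q,u)=-\frac{c_\alpha}{\alpha-1}\log\Tr\exp(\log Q+(\alpha-1)u)$ and $B_1(Q,u)=-\Tr Qu$.
\end{proposition}

\begin{proof}
The function $\Lambda(x)=\log\Tr e^x$ is strictly convex modulo scalars. Put $x=\log Q+(\alpha-1)u$ and $y=\log p+\alpha u$. For $\alpha\ne0,1$,
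\[
R_\alpha+B_\alpha+\frac{c_\alpha}{\alpha}\Lambda(y)
=\frac{c_\alpha}{\alpha(\alpha-1)}\bigl[\Lambda(\alpha x+(1-\alpha)y)-\alpha\Lambda(x)-(1-\alpha)\Lambda(y)\bigr].
\]
The right side is nonnegative. It vanishes exactly when $x-y$ is scalar, that is, at the target. For $\alpha=1$ and $\alpha=0$ the objective equals $D(Q\,\|\,\pi_{p,u})$ and $D(p\,\|\,\pi_{Q,-u})$ respectively, up to terms free of $Q$.

Next let $g=e^{u/2}$. For a suitable unitary $U$, the Cauchy--Schwarz inequality gives
\[
e^{-S_{\mathrm L}(Q,p)}=\Tr\bigl(UQ^{1/2}g^{-1/2}\cdot g^{1/2}p^{1/2}\bigr)\le(\Tr Qg^{-1})^{1/2}(\Tr pg)^{1/2},
\]
with equality exactly when $Q\propto gpg$. Likewise
\[
(\Tr Qe^u)^2\le\Tr\bigl[(p^{-1/4}Qp^{-1/4})^2\bigr]\,\Tr\bigl[(p^{1/4}e^up^{1/4})^2\bigr],
\]
with equality exactly when $Q\propto p^{1/2}e^up^{1/2}$.
\end{proof}

\section{Hypotheses and statements}\label{sec:statements}

Let $A$ assign a real number to every pair of states of equal size. There are two hypotheses.

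\begin{itemize}
\item[(M)] \textbf{Monotonicity.} $A(p,p)=0$, and $A(\Phi Q,\Phi p)\le A(Q,p)$ for every channel $\Phi$ such that $\Phi Q$ and $\Phi p$ are positive definite.
\item[(V)] \textbf{Variationality.} There is a real-valued function $B$ such that, for all $p$ and $u$, the target $\pi_{p,u}$ minimizes $Q\mapsto A(Q,p)+B(Q,u)$.
\end{itemize}

The minimizer in (V) need not be unique. Taking $\Phi=\Tr$ in (M) shows that $A\ge0$.

\begin{theorem}\label{thm:classical}
In the classical setting, $A$ satisfies \textup{(M)} and \textup{(V)} if and only if
\begin{equation}\label{eq:classical}
A(Q,p)=\int_{[-\infty,\infty]}R_\alpha(Q,p)\,dm(\alpha)+\varphi\bigl(h(Q,p)\bigr),
\end{equation}
where $m$ is a finite positive Borel measure and $\varphi:[0,\infty)\to[0,\infty)$ is convex and nondecreasing with $\varphi(0)=0$.
\end{theorem}

\begin{theorem}\label{thm:quantum}
In the quantum setting, $A$ satisfies \textup{(M)} and \textup{(V)}
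\begin{itemize}
\item[(a)] for the Gibbs rule if and only if $A=\int_{[0,1]}R_\alpha\,dm(\alpha)$ for a finite positive Borel measure $m$;
\item[(b)] for the L\"uders rule if and only if $A=cS_{\mathrm L}$ for some $c\ge0$;
\item[(c)] for the Petz rule if and only if $A=cS_{\mathrm P}$ for some $c\ge0$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:additive}
Let a classical $A$ satisfy \textup{(M)} and \textup{(V)} and be bounded along some sequence of pairs with $h\to\infty$. Then $A$ is additive on product distributions.
\end{corollary}

\begin{proof}
In \eqref{eq:classical} the function $\varphi$ is bounded, hence zero, and every $R_\alpha$ is additive.
\end{proof}

Every $f$-divergence is bounded along such a sequence, since an extreme likelihood ratio can be given very small mass. Hence no accuracy term makes Bayes' rule optimal for total variation, squared Hellinger distance, $\chi^2$ or the Jensen--Shannon divergence.

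\begin{corollary}\label{cor:umegaki}
Let a quantum $A$ satisfy \textup{(M)} and equal the Kullback--Leibler divergence on commuting pairs. Then \textup{(V)} fails for the L\"uders and Petz rules. It holds for the Gibbs rule if and only if $A$ is the Umegaki relative entropy $R_1$.
\end{corollary}

\begin{proof}
Classically $S_{\mathrm L}=\frac12R_{1/2}$ and $S_{\mathrm P}=R_2$, and neither is proportional to $R_1$. In case (a), take $Q=(\frac12,\frac12)$ and $p=(s,1-s)$ with $s\to0$. Then $h/R_1$ is bounded and $R_\alpha/R_1\to0$ for $0\le\alpha<1$. Dominated convergence gives $m(\{1\})=1$, so the rest of $m$ vanishes.
\end{proof}

Extend $A$ to all positive definite arguments by normalizing each of them. Both converse proofs use (V) only through cyclical monotonicity, a device familiar from optimal transport \cite{Villani}. For any $u$ and $p_1,\dots,p_k$, with indices modulo $k$,
\begin{equation}\label{eq:cyclic}
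\sum_jA(T_up_j,p_j)\le\sum_jA(T_up_{j+1},p_j).
\end{equation}
To see this, compare the targets of $p_j$ and $p_{j+1}$ in the objective with prior $p_j$, and sum over $j$. The terms containing $B$ cancel.

\section{Proof of Theorem~\ref{thm:classical}}\label{sec:proofc}

\begin{proof}[Proof of Theorem~{\upshape\ref{thm:classical}}]
\emph{Step 1: sufficiency.} A function of the form \eqref{eq:classical} satisfies (M). Let $x_+$ and $x_-$ be points where $u$ is largest and smallest. Then $B_{\pm\infty}(Q,u)=\mp\log Q(x_\pm)$ gives (V) for $R_{\pm\infty}$, and Proposition~\ref{prop:principles} covers finite $\alpha$. For fixed $u$, every $Q$ is the target of some $p$, and then
\[
B_\alpha(Q,u)-B_\alpha(Q',u)\le R_\alpha(Q',p)\le h(Q',p)\qquad\text{for all }Q'.
\]
So after subtracting its value at the uniform distribution, $B_\alpha(Q,u)$ is bounded in $\alpha$ and can be integrated against $m$.

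At the target, $h$ equals $h_0=\max u-\min u$, which does not depend on $p$. Choose a subgradient $s\ge0$ of $\varphi$ at $h_0$. Since $\varphi(h)\ge\varphi(h_0)+s(h-h_0)$, the function $s(B_\infty+B_{-\infty})$ gives (V) for $\varphi(h)$. Adding the two accuracy terms gives (V) for $A$.

From now on assume (M) and (V).

\smallskip
\emph{Step 2: automatic continuity.} By Blackwell's theorem, $A$ is a function $A(\mu)$ of the measure of the pair and is nondecreasing for $\preceq$. It is unchanged when $\mu$ is rescaled or translated, so we may normalize $\mu$ at will. If $\supp\mu$ has diameter at most $d$, then $A(\mu)$ is at most the value of $A$ at the normalized measure on $\{-d,d\}$.

Let $\M$ be the set of compactly supported finite positive measures with at least two points in their support. A \emph{framed measure} $(I,\mu)$ consists of $\mu\in\M$ and a compact interval $I\supset\supp\mu$. Framed measures converge when the endpoints converge and the measures converge weakly. We identify a finitely supported $\mu$ with $(\conv\supp\mu,\mu)$. These form a dense set; in the limit, the frame records extreme atoms whose masses have vanished. Let $A^+$ and $A^-$ be the upper and lower limits of $A$ along this dense set. They are finite, and $A^+$ is upper semicontinuous. We will show that $A^+=A^-$.

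First, for normalized framed measures,
\begin{equation}\label{eq:strict}
I\subset\operatorname{int}I'\ \text{ and }\ C_\mu<C_{\mu'}\text{ on }\conv\supp\mu
\quad\Longrightarrow\quad A^+(I,\mu)\le A^-(I',\mu').
\end{equation}
Indeed, let $\nu$ be finitely supported, normalized and close to $(I',\mu')$. Then $C_\nu>C_\mu$ on $\conv\supp\mu$. At the other points $k$ of $I$ we have $C_\mu(k)=(1-e^k)_+<C_\nu(k)$, because $\nu$ has mass on both sides of $k$. Hence $C_\nu>C_\mu$ on a compact neighborhood of $I$. Every finitely supported normalized $\lambda$ close enough to $(I,\mu)$ has $C_\lambda\le C_\nu$ on that neighborhood, and $C_\lambda(k)=(1-e^k)_+\le C_\nu(k)$ outside it. Thus $A(\lambda)\le A(\nu)$, which proves \eqref{eq:strict}.

For $s,t\ge0$, let $W_{s,t}$ send $(Q,p)$ to $(Q(Q/p)^s,\,p(p/Q)^t)$. It replaces $\mu$ by the image of $e^{-ta}\mu$ under $a\mapsto(1+s+t)a$, so it extends continuously to framed measures. Let $z=(I,\mu)$ be normalized and $\delta>0$. The normalization $(I',\mu')$ of $W_{\delta,0}z$ is the image of $z$ under
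\[
a\mapsto a+\delta(a-a_0),\qquad e^{\delta a_0}=\int e^{(1+\delta)a}\,d\mu,
\]
and $a_0$ is interior to $\conv\supp\mu$. For $k\ge a_0$ in $\conv\supp\mu$, this map does not decrease $(e^a-e^k)_+$, and it increases it near the top of the support. For $k\le a_0$ argue in the same way with $(e^k-e^a)_+$. So \eqref{eq:strict} gives $A^+(z)\le A^-(W_{\delta,0}z)$. This used only (M), so exchanging the arguments of $A$ gives $A^+(z)\le A^-(W_{0,\delta}z)$ as well.

The pairs $W_{\delta,0}(Q,p)$ and $W_{0,\delta}(Q,p)$ have the same likelihood ratio. Applying \eqref{eq:cyclic} with $k=2$ gives
\[
A\circ W_{\delta,0}+A\circ W_{0,\delta}\le A+A\circ W_{\delta,\delta}.
\]
Along a sequence realizing $A^-(z)$ we obtain $2A^+(z)\le A^-(z)+A^+(W_{\delta,\delta}z)$. Letting $\delta\to0$ yields $A^+(z)\le A^-(z)$.

Thus $A$ has a continuous extension $A(I,\mu)$. It satisfies $A(I,\mu)\le A(I',\nu)$ whenever $I\subset I'$ and $\mu\preceq\nu$: compare $(I,\mu)$ with $W_{\delta,0}(I',\nu)$ by \eqref{eq:strict} and let $\delta\to0$.

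\smallskip
\emph{Step 3: the frame splits off.} Identify $I=[\ell,r]$ with $(\ell,r)\in\R^2$. For a log-weight $u$ and a cycle of positive vectors $p_j$, put
\[
\mu_j=\sum_xp_j(x)\delta_{u(x)},\qquad
\mu_j'=\sum_xp_j(x)\delta_{u(x)+\log(p_{j+1}(x)/p_j(x))}.
\]
If $v_j\in\R^2$ and $\sum_jv_j=0$, then
\begin{equation}\label{eq:framed}
\sum_jA(I,\mu_j)\le\sum_jA(I+v_j,\mu_j'),
\end{equation}
provided all the arguments are framed measures. For the proof, choose $y_j\in\R^2$ with $y_{j+1}-y_j=v_j$. Adjoin two points with log-weights $\ell,r$ and prior masses $\varepsilon e^{y_j}$, apply \eqref{eq:cyclic}, and let $\varepsilon\to0$.

Let $\mu,\nu\in\M$ have a common finite support interior to $I$ and $I\pm v$. Form a cycle that stays at $\mu$ for $N$ steps with $v_j=v$, passes to $\nu$ in small steps with $v_j=0$, stays at $\nu$ for $N$ steps with $v_j=-v$, and returns in small steps. The two passages do not depend on $N$. Dividing \eqref{eq:framed} by $N$ and letting $N\to\infty$ gives
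\begin{equation}\label{eq:increments}
A(I+v,\mu)-A(I,\mu)\ge A(I,\nu)-A(I-v,\nu).
\end{equation}
By continuity this holds for all $\mu,\nu\in\M$ supported in the interiors of the three intervals. Apply it at $I+jv/k$ with increment $v/k$, sum over $1\le j<k$, and let $k\to\infty$. The result is
\[
A(I+v,\mu)-A(I,\mu)\ge A(I+v,\nu)-A(I,\nu),
\]
and symmetry gives equality. Hence $A(I,\mu)-A(I,\nu)$ does not depend on the common frame $I$, and
\[
A(I,\mu)=J(\mu)+\psi(I).
\]

The function $\psi$ is continuous and nondecreasing under inclusion. It is locally convex by \eqref{eq:increments}, hence convex on $\{\ell<r\}$. The function $J$ is invariant under rescaling and nondecreasing for $\preceq$. It is bounded and weakly continuous on the members of $\M$ supported in any fixed compact interval. Taking $v_j=0$ and $I$ large in \eqref{eq:framed} gives
\begin{equation}\label{eq:Jcyclic}
\sum_jJ(\mu_j)\le\sum_jJ(\mu_j').
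\end{equation}
By continuity, \eqref{eq:Jcyclic} also holds when the $\mu_j$ have positive continuous densities $M_j$ on a compact interval and $\mu'_j$ is the image of $\mu_j$ under $a\mapsto a+\log(M_{j+1}(a)/M_j(a))$.

\smallskip
\emph{Step 4: a symmetry of the Hessian.} Fix a large interval $[-K,K]$, and identify functions on it with measures. Let $e_1,e_2,\dots$ be the functions $1$, $\cos(\pi ja/K)$, $\sin(\pi ja/K)$ in order of frequency. Let $\mathcal B$ be the space of sums $\sum_kx_kk^{-2}e_k$ with norm $\sum_k|x_k|<\infty$. It contains $C_c^\infty(-K,K)$ continuously. Take independent random variables $\zeta_k$ with a common smooth density supported in $[-1,1]$, and put
\[
\zeta=2+\sum_k\zeta_kk^{-2}e_k,\qquad J_\varepsilon(\rho)=\E\,J(\rho+\varepsilon\zeta).
\]
Since $\frac13\le\zeta\le4$, the function $J_\varepsilon$ is defined and continuous on the open set $\{\rho\in\mathcal B:\rho>-\varepsilon/4\}$.

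It is also smooth there. Derivatives along the basis vectors $k^{-2}e_k$ can be moved onto the densities of the $\zeta_k$. Since $J$ is bounded, those of order $n$ are bounded by $C_n\varepsilon^{-n}$, uniformly in the indices. The resulting Taylor estimates in the $\ell^1$ norm extend by continuity from finite combinations of basis vectors to all increments.

Fix $\rho\ge0$ in $\mathcal B$ and $\xi,\eta\in C_c^\infty(-K,K)$. We claim that
\begin{equation}\label{eq:hessian}
d^2J_\varepsilon(\rho)[\xi',\eta]=d^2J_\varepsilon(\rho)[\xi,\eta'].
\end{equation}
Choose $\chi\ge0$ in $C_c^\infty(-K,K)$ equal to one near the supports of $\xi$ and $\eta$, and put $\sigma=\chi''+\chi'$. Integration by parts shows that $\sigma$ annihilates $1$ and $e^a$, and that $C_\sigma(k)=e^k\chi(k)$.

Traverse a small parallelogram near $\rho$ by steps $\rho_{j+1}=\rho_j+\delta\theta_j$, with $\theta_j\in\{\pm\xi,\pm\eta\}$, and put $M_j=\rho_j+\varepsilon\zeta$. For small $\delta$, the measures in \eqref{eq:Jcyclic} satisfy
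\begin{equation}\label{eq:dominate}
\mu_j'\preceq M_j-\delta\theta_j'+C\delta^2\sigma,
\end{equation}
with $C$ independent of $j$, $\delta$ and $\zeta$. To check this, note that both sides give the same integrals to $1$ and $e^a$. For $f(y)=(y-e^k)_+$, integration by parts gives
\[
C_{\mu'_j}(k)-C_{M_j-\delta\theta_j'}(k)
=\int\Bigl[f\Bigl(e^a+e^a\frac{\delta\theta_j}{M_j}\Bigr)-f(e^a)-f'(e^a)\,e^a\frac{\delta\theta_j}{M_j}\Bigr]M_j\,da.
\]
The integrand is $O(\delta)$, and it vanishes unless $a\in\supp\theta_j$ and $|a-k|=O(\delta)$. So the integral is $O(\delta^2)$ and vanishes unless $\chi(k)=1$. This proves \eqref{eq:dominate}.

Combining \eqref{eq:Jcyclic} with \eqref{eq:dominate} and taking expectations,
\[
\sum_j\bigl[J_\varepsilon(\rho_j-\delta\theta_j'+C\delta^2\sigma)-J_\varepsilon(\rho_j)\bigr]\ge0.
\]
There are $O(1/\delta)$ terms. Letting $\delta\to0$, we find that on the plane $\rho+s\xi+t\eta$ the form $dJ_\varepsilon[\xi']\,ds+dJ_\varepsilon[\eta']\,dt$ has nonpositive integral around small rectangles of either orientation. It is therefore closed, which is \eqref{eq:hessian}.

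Now let $b$ be a smooth compactly supported probability density and $b_x=b(\cdot-x)$. By \eqref{eq:hessian}, $\partial_x-\partial_y$ annihilates $d^2J_\varepsilon(\rho)[b_x,b_y]$, so this quantity depends only on $x+y$. Consequently, for finitely supported signed measures $\lambda_1,\lambda_2$,
\begin{equation}\label{eq:hankel}
d^2J_\varepsilon(\rho)[b*\lambda_1,\,b*\lambda_2]\quad\text{depends on $\lambda_1,\lambda_2$ only through }\lambda_1*\lambda_2,
\end{equation}
as long as the translates of $b$ involved are supported in $(-K,K)$.

\smallskip
\emph{Step 5: additivity.} Let $\mu,\nu$ be finitely supported and normalized, and take $K$ large. For $s,t\in[0,1]$ put
\begin{gather*}
\dot\mu=\mu-\delta_0,\quad\dot\nu=\nu-\delta_0,\quad\mu_s=\delta_0+s\dot\mu,\quad\nu_t=\delta_0+t\dot\nu,\\
\rho=\rho_{s,t}=b*\mu_s*\nu_t,\qquad\eta=b*\dot\mu*\dot\nu.
\end{gather*}
By \eqref{eq:hankel} and the scaling relation $J_\varepsilon(\rho)=J_1(\rho/\varepsilon)$,
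\begin{equation}\label{eq:mixed}
\partial_s\partial_tJ_\varepsilon(\rho_{s,t})=d^2J_\varepsilon(\rho)[\rho,\eta]+dJ_\varepsilon(\rho)[\eta]
=-\varepsilon\,\partial_\varepsilon\,dJ_\varepsilon(\rho)[\eta].
\end{equation}

Fix $0<\theta<\frac12$ and let $\Gamma(\varepsilon)$ be the integral of $dJ_\varepsilon(\rho_{s,t})[\eta]$ over $[0,1]\times[\theta,1-\theta]$. On this rectangle the measures $\nu_t/\theta\pm\dot\nu$ are positive, and $\dot\mu\succeq0$ by Jensen's inequality. Hence $b*\dot\mu*(\nu_t/\theta\pm\dot\nu)\succeq0$, and monotonicity of $J$ gives
\[
\bigl|dJ_\varepsilon(\rho_{s,t})[\eta]\bigr|\le\theta^{-1}\partial_sJ_\varepsilon(\rho_{s,t}).
\]
Since $J$ is bounded, $\Gamma$ is bounded. On the other hand, integrating \eqref{eq:mixed} shows that, as $\varepsilon\to0$,
\[
-\varepsilon\Gamma'(\varepsilon)\longrightarrow J(\rho_{1,1-\theta})-J(\rho_{0,1-\theta})-J(\rho_{1,\theta})+J(\rho_{0,\theta}).
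\]
A nonzero limit would make $\Gamma$ diverge logarithmically, so the limit is zero. Letting $\theta\to0$,
\[
J(b*\mu*\nu)-J(b*\nu)=J(b*\mu)-J(b).
\]

By continuity this holds for all normalized compactly supported $\mu,\nu$ and all normalized $b\in\M$. Thus $L(\mu)=J(b*\mu)-J(b)$ is additive under convolution. It does not depend on $b$, since $b$ and $b'$ both give the same value as $b*b'$. It is nondecreasing for $\preceq$, and $L\ge L(\delta_0)=0$. Since $J(\mu)+L(b)=J(b*\mu)=J(b)+L(\mu)$, the difference $J-L$ is constant on normalized members of $\M$. We absorb that constant into $\psi$.

\smallskip
\emph{Step 6: conclusion.} To a bounded pair $(Q,p)$ on a Polish space assign the value of $L$ at the law of $\log(dQ/dp)$ under $p$, and to every other pair assign $+\infty$. This function meets the hypotheses of the theorem quoted from \cite{MPST}. Hence $L=\int R_\alpha\,dm$.

Translation invariance of $A$ gives $\psi(I+(c,c))-\psi(I)=J(\mu)-J(\mu*\delta_c)$ for every $\mu\in\M$ supported in $I$. So this difference is independent of $I$. It is additive and continuous in $c$, hence linear. We can therefore write
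\[
\psi([\ell,r])=\varphi(r-\ell)+\kappa_+r-\kappa_-\ell,\qquad\kappa_\pm\ge0,\quad\kappa_+\kappa_-=0,
\]
with $\varphi$ convex on $(0,\infty)$. Moving an endpoint whose coefficient vanishes shows that $\varphi$ is nondecreasing. For a normalized pair, $r=R_\infty$ and $-\ell=R_{-\infty}$. Adding the atoms $\kappa_\pm$ to $m$ thus gives \eqref{eq:classical} for $Q\ne p$.

It remains to show that $\varphi(0+)=0$. This number is the limit of $A$ as $h\downarrow0$, so it is nonnegative. For $p_j=pe^{ju}$, inequality \eqref{eq:cyclic} gives $A(p_1,p_0)+A(p_2,p_1)\le A(p_2,p_0)$. Letting a nonconstant $u$ tend to zero yields $2\varphi(0+)\le\varphi(0+)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:quantum}}\label{sec:proofq}

\begin{proof}[Proof of Theorem~{\upshape\ref{thm:quantum}}]
Sufficiency follows from Proposition~\ref{prop:principles} and the data-processing inequalities in Section~\ref{sec:setting}. Conversely, let $A$ satisfy (M) and (V) for one of the rules $T$. Its restriction to diagonal pairs then has the form \eqref{eq:classical}.

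\smallskip
\emph{Step 1: conversions.} A \emph{pair} $z=(Q,p)$ now consists of two positive definite matrices of equal size and arbitrary traces. Scalar multiples and direct sums act on both components, and $\one=(1,1)$. A pair is \emph{normalized} if both traces are one. Its \emph{range} $[\ell(z),r(z)]$ is the smallest interval with $e^\ell p\le Q\le e^rp$, and it is \emph{nontrivial} if $\ell(z)<r(z)$.

If the range of $w$ lies in $(\ell,r)$, then
\begin{equation}\label{eq:reverse}
w=(e^rX+e^\ell Y,\ X+Y)\qquad\text{for some }X,Y>0.
\end{equation}
Preparing $X/\Tr X$ or $Y/\Tr Y$ therefore produces $w$ from the classical two-point pair with range $[\ell,r]$ and the same traces as $w$. This is a reverse test in the sense of \cite{Matsumoto}.

A \emph{move} is either the application of a channel with positive definite outputs, or a replacement
\begin{equation}\label{eq:move}
\bigoplus_j(T_up_{j+1},p_j)\ \longrightarrow\ \bigoplus_j(T_up_j,p_j)
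\end{equation}
for a cycle $p_1,\dots,p_k$. Write $z\cv w$ if finitely many moves, each applied to a direct summand, turn $z$ into $w$. This relation preserves both traces and is compatible with direct sums and scalar multiples. The pairs $\lambda z\oplus\lambda'z$ and $(\lambda+\lambda')z$ can be converted into each other.

If $z\cv w$, then $A(z)\ge A(w)$. For channels this is (M). For \eqref{eq:move}, write the untouched summand, if any, as $(T_{u_0}p_0,p_0)$. Apply \eqref{eq:cyclic} to the log-weight $u_0\oplus u\oplus\dots\oplus u$ and the $k$ priors $p_0\oplus\bigoplus_jp_{i+j}$, where $i+j$ runs cyclically through $1,\dots,k$. By unitary invariance, which follows from (M), each term on the left is the value of $A$ after the move, and each term on the right is its value before.

\smallskip
\emph{Step 2: every pair can be extracted in small amounts.} We show that for nontrivial $z$ and arbitrary $w$,
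\begin{equation}\label{eq:extract}
z\cv\varepsilon w\oplus z'\qquad\text{for some $\varepsilon>0$ and some pair }z'.
\end{equation}

Suppose first that the range of $w$ is interior to the range $[\ell,r]$ of $z=(Q,p)$. Choose vectors $v_\pm$ with $v_\pm^*pv_\pm=1$, $v_+^*Qv_+=e^r$ and $v_-^*Qv_-=e^\ell$. With $X,Y$ from \eqref{eq:reverse} and $\varepsilon$ small, use the channel
\[
Z\mapsto\varepsilon\bigl((v_+^*Zv_+)X+(v_-^*Zv_-)Y\bigr)\oplus KZK,
\]
where $K>0$ and $K^2=I-\varepsilon(\Tr X)v_+v_+^*-\varepsilon(\Tr Y)v_-v_-^*$. Here $z'$ has the same range as $z$. It thus suffices to show that moves can widen the range without bound.

Let $u=\diag(c,-c)$ with $c>0$ small. We claim that there is a cycle of $2\times2$ matrices $p_j$ of determinant one, arbitrarily close to $I$, with
\begin{equation}\label{eq:widen}
\bar r:=\frac1k\sum_jr(T_up_{j+1},p_j)<r(T_up_1,p_1).
\end{equation}
All these pairs have both determinants equal to one, so $\ell=-r$ and $2\cosh r(Q,p)=\Tr p^{-1}Q$.

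For the Gibbs and L\"uders rules, take $p_1$ real with off-diagonal entry $y\ne0$, and $p_2=\dots=p_k=I$. Then $\Tr p_1^{-1}T_up_1>2\cosh c$. For the Gibbs rule this is the Golden--Thompson inequality, which is strict for noncommuting matrices \cite{So}. For the L\"uders rule the excess is $2y^2(\cosh c-1)$. Since $\bar r\to c$ as $k\to\infty$, \eqref{eq:widen} follows.

For the Petz rule, $r(T_up,p)=c$ for all $p$. Write $p=g^2$, where $g$ is real symmetric of determinant one with first row $(x,y)$. Perturbing the simple top eigenvalue gives
\[
r\bigl(T_u((g+dg)^2),\,g^2\bigr)=c+2(g^{-1}dg)_{11}+O(\|dg\|^2).
\]
The form $(g^{-1}dg)_{11}=(1+y^2)\,dx/x-y\,dy$ is not closed on any neighborhood of $I$. A fine subdivision of a small loop on which its integral is negative gives \eqref{eq:widen}.

Let $\gamma>0$ be the gap in \eqref{eq:widen}. Replacing $p_j$ by $\lambda_jp_j$ translates the range of $(T_up_{j+1},p_j)$ by $\log(\lambda_{j+1}/\lambda_j)$ and leaves that of $(T_up_j,p_j)$ fixed. So we can give all the input blocks of \eqref{eq:move} the upper endpoint $\bar r$, or alternatively the lower endpoint $-\bar r$. We obtain moves $w_\pm\to w'_\pm$, whose inputs have arbitrarily short ranges, with
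\begin{equation}\label{eq:boost}
r(w_+')\ge r(w_+)+\gamma,\qquad\ell(w_-')\le\ell(w_-)-\gamma.
\end{equation}
Replacing $u$ by $u+\tau$ translates all these ranges by $\tau$.

Now extract from $z$ a small multiple of a translate of $w_+$ whose range lies just below $r(z)$, and apply the move. The upper endpoint rises by at least $\gamma/2$, and the lower one does not rise. Repeating this, and doing the same with $w_-$, proves \eqref{eq:extract}.

\smallskip
\emph{Step 3: linearization.} Call a real function $f$ on pairs a \emph{linear monotone} if
\[
f(z\oplus w)=f(z)+f(w),\quad f(\lambda z)=\lambda f(z),\quad f(\one)=0,\quad z\cv w\Rightarrow f(z)\ge f(w).
\]
We prove the following criterion for normalized $z,w$ with $z$ nontrivial:
\begin{equation}\label{eq:criterion}
\text{if $f(z)>f(w)$ for every linear monotone with $f(z)>0$, then $z\cv w$.}
\end{equation}
The separation argument is of a kind standard in resource theory \cite{Fritz}.

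Identify pairs that can be converted into each other, and let $V$ be the real vector space of their formal differences. Declare $z_1-z_2\ge0$ if $z_1\oplus\beta\cv z_2\oplus\beta$ for some pair $\beta$. Positive elements lie in the subspace $V_0$ on which both traces vanish. That subspace is spanned by the elements $w'-\one$ with $w'$ normalized, since adding a $1\times1$ pair can equalize the two traces of any pair. Put $e=z-\one$. Tracing out $z'$ in \eqref{eq:extract} gives $e\ge\varepsilon(w'-\one)\ge0$, so $e$ is an order unit of $V_0$.

Suppose that $\inf\{\lambda:w-\one\le\lambda e\}\ge1$. The Hahn--Banach theorem then provides a positive functional $f$ on $V_0$ with $f(e)=1$ and $f(w-\one)\ge1$. Extending it linearly to $V$ with $f(\one)=0$ contradicts the hypothesis of \eqref{eq:criterion}. Hence, for some $\theta\in(0,1)$ and some $\beta$,
\[
z_\theta\oplus\beta\cv w\oplus\beta,\qquad z_\theta=(1-\theta)z\oplus\theta\one.
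\]

We may enlarge $\beta$. First make its two traces equal. Then add a large multiple of a normalized two-point pair whose range contains that of $w$ in its interior. The new $\beta$ can be converted into a multiple of $w$: trace out its old part, merge it with one of the two points, and use \eqref{eq:reverse}. Converting small portions one at a time gives $\lambda z_\theta\oplus\varepsilon\beta\cv\lambda w\oplus\varepsilon\beta$ for all $\lambda,\varepsilon>0$. So we may also take $\beta$ normalized, and then $\beta\cv w$. Applying \eqref{eq:extract} to $\theta z$, we obtain for some $\varepsilon\in(0,\theta)$
\[
z\cv(1-\theta)z\oplus(\theta-\varepsilon)\one\oplus\varepsilon\beta
\cv(1-\varepsilon)z_\theta\oplus\varepsilon\beta
\cv(1-\varepsilon)w\oplus\varepsilon\beta\cv w.
\]
The second conversion traces out $\varepsilon(1-\theta)z$. This proves \eqref{eq:criterion}.

\smallskip
\emph{Step 4: a differential equation.} Let $f$ be a linear monotone. A channel maps $z\oplus w$ to $z+w$ when the sizes agree, so $f$ is convex, and hence locally Lipschitz, in each size. Derivatives below are taken in the sense of distributions.

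At $(Q,p)=(T_up,p)$ and for Hermitian $X$, let $\mathcal Q_X$ differentiate in $Q$ along $dT_u(p)[X]$ with $p$ fixed. Let $\mathcal P_X$ differentiate in $p$ along $X$ with $Q$ fixed. Then $\mathcal Q_X+\mathcal P_X$ differentiates along $X$ with $u$ fixed. Put $\tw f=\partial_\tau f(e^\tau Q,p)|_{\tau=0}$. For constant $X$, the operator $\tw$ commutes with $\mathcal Q_X$ and $\mathcal P_X$.

By \eqref{eq:move}, $f$ satisfies \eqref{eq:cyclic}. Use $(p,u)$ as coordinates and apply this inequality to a finely subdivided parallelogram in $p$. Average over translations of $(p,u)$ against a nonnegative test function. The difference quotients of a locally Lipschitz function converge in $L^1_{\mathrm{loc}}$. So each mollification of the form $\omega(X)=\mathcal Q_Xf$ has nonnegative integral around the parallelogram, in either orientation. Hence $\omega$ is closed in the variable $p$.

The coefficients $\omega_i$ in linear coordinates $p^i$ are homogeneous of degree zero in $p$, and $\sum_ip^i\omega_i=\tw f$. By closedness and Euler's identity, $\partial_j(\tw f)=\omega_j+\sum_ip^i\partial_i\omega_j=\omega_j$. That is,
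\begin{equation}\label{eq:pde}
\mathcal Q_Xf=(\mathcal Q_X+\mathcal P_X)\,\tw f.
\end{equation}
This is linear in $X$, so $X$ may depend smoothly on the pair.

\smallskip
\emph{Step 5: the L\"uders and Petz rules.} Parametrize pairs, redundantly, by $x,g>0$ and $\tau\in\R$:
\[
(Q,p)=(e^\tau gxg,\ x)\quad\text{(L\"uders)},\qquad(Q,p)=(e^\tau x^{-1},\ g^2)\quad\text{(Petz)}.
\]
Then $\tw=\partial_\tau$. For Hermitian $Z$ let $\partial_Z$ differentiate in $g$ along $Z$. For any matrix $Y$ let $L_Y$ differentiate in $x$ along $Yx+xY^*$, and write $\tilde Y=g^{-1}Y$.

For the L\"uders rule, the choice $X=\tilde Zx+x\tilde Z^*$ gives $\mathcal Q_X=\partial_Z$ and $\mathcal Q_X+\mathcal P_X=L_{\tilde Z}$. For the Petz rule, $X=Zg+gZ$ gives $\mathcal P_X=\partial_Z$ and $\mathcal Q_X=-L_{\tilde Z}$. In both cases \eqref{eq:pde} becomes
\[
\nabla_Zf=0,\qquad\nabla_Z=\sa\,\partial_Z-\sbb\,L_{\tilde Z},\qquad
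(\sa,\sbb)=\begin{cases}(1,\ \tw)&\text{(L\"uders)},\\(\tw,\ \tw-1)&\text{(Petz)}.\end{cases}
\]
The operators $\sa,\sbb$ commute with all the others here. We have $[L_Y,L_{Y'}]=-L_{[Y,Y']}$ and $\partial_Z\tilde Y=-\tilde Z\tilde Y$. For constant Hermitian $Z,W$ and skew-Hermitian $K$ it follows that
\begin{align}
[\nabla_Z,\nabla_W]&=\sbb(\sa-\sbb)\,L_{[\tilde Z,\tilde W]},\label{eq:curv}\\
[\nabla_Z,L_{\tilde K}]&=\bigl(\sbb-\tfrac12\sa\bigr)L_{[\tilde Z,\tilde K]}-\tfrac12\sa\,L_{\tilde Z\tilde K+\tilde K\tilde Z}.\label{eq:curv2}
\end{align}

Let $\mathfrak p$ and $\mathfrak k$ be the real spaces of all $\tilde Z$ and all $\tilde K$. Conjugation by $g^{1/2}$ identifies them with the Hermitian and the skew-Hermitian matrices. Hence $[\mathfrak p,\mathfrak p]$ spans the traceless part of $\mathfrak k$, $[\mathfrak p,\mathfrak k]$ spans the traceless part of $\mathfrak p$, and $\tilde Z\tilde K+\tilde K\tilde Z\in\mathfrak k$. Since $L_{iI}=0$, equation \eqref{eq:curv} shows that $\sbb(\sa-\sbb)f$ is annihilated by every $L_{\tilde K}$. It is also annihilated by every $\nabla_Z$. By \eqref{eq:curv2},
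\[
\hat f=\sbb(\sa-\sbb)(2\sbb-\sa)f
\]
is therefore annihilated by $L_Y$ for every traceless $Y$.

Temporarily mollify $f$ in $\tau$. Then $\hat f$ is a continuous function of the pair, additive over direct sums and homogeneous. It is invariant under $x\mapsto e^Yxe^{Y^*}$ for traceless $Y$. Apply this to $z\oplus2z$, where $z=(Q,p)$, with $Y=\frac s2(I\oplus-I)$. For the L\"uders rule, $(e^s+2e^{-s})\hat f(z)$ is independent of $s$, so $\hat f=0$. For the Petz rule, $\hat f(e^{-s}Q,p)+2\hat f(e^sQ,p)$ is independent of $s$, so $\tw\hat f=0$. Removing the mollification,
\[
\tw(\tw-1)(\tw-\alpha_0)f=0,\qquad\alpha_0=\tfrac12\ \text{(L\"uders)},\quad\alpha_0=2\ \text{(Petz)}.
\]

Thus $f=f_0+f_1+f_*$, with summands homogeneous in $Q$ of degrees $0$, $1$ and $\alpha_0$. Each summand is a fixed linear combination of the functions $f(e^jQ,p)$, $j=0,1,2$. Each is therefore continuous, additive, jointly homogeneous and unitarily invariant, and solves \eqref{eq:pde}. That equation gives $\mathcal Q_Xf_0=0$ and $\mathcal P_Xf_1=0$. Since $dT_u$ is invertible, $f_0(Q,p)=f_0(p,p)$, which by diagonalization is a multiple of $\Tr p$. Likewise $f_1$ is a multiple of $\Tr Q$.

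For both rules, $f_*$ satisfies $\partial_Zf_*=\frac12L_{\tilde Z}f_*$. So it is constant along the flow of $\partial_Z-\frac12L_{\tilde Z}$ with $Z=-g\log g$, whose forward trajectories are the curves $(g^{s/2}xg^{s/2},\,g^{1-s})$, $0\le s<1$. By continuity we may replace $(x,g)$ by $(g^{1/2}xg^{1/2},I)$. The resulting pair commutes, and diagonalizing it gives, with $c=f_*(\one)$ and $\tau=0$,
\begin{align*}
f_*&=c\Tr gp=c\Tr\bigl[(p^{1/2}Qp^{1/2})^{1/2}\bigr]&&\text{(L\"uders)},\\
f_*&=c\Tr\bigl[(p^{-1/4}Qp^{-1/4})^2\bigr]&&\text{(Petz)}.
\end{align*}

Let $S$ be $S_{\mathrm L}$ or $S_{\mathrm P}$, according to the rule. On normalized pairs, every linear monotone is thus a multiple of $1-e^{-S}$ or of $e^S-1$ respectively. By \eqref{eq:criterion}, $S(z)>S(w)$ implies $z\cv w$, and hence $A(z)\ge A(w)$.

Along the classical pairs $((1-s,s),(s,1-s))$, with $s$ decreasing from $\frac12$ to $0$, the value of $S$ increases strictly from $0$ to $\infty$, and $A$ is continuous by \eqref{eq:classical}. Comparing any pair with these from both sides gives $A=F(S)$ for a continuous nondecreasing $F$. Now $S$ is bounded along some classical sequence with $h\to\infty$, so $A$ is additive on classical products by Corollary~\ref{cor:additive}. So is $S$. Hence $F$ is additive and therefore linear. This proves (b) and (c).

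\smallskip
\emph{Step 6: the Gibbs rule.} Let $f$ be a linear monotone and put $\bar f(\tau)=f(e^\tau,1)$, a convex function of $e^\tau$ with $\bar f(0)=0$. Subtracting a multiple of $\Tr Q-\Tr p$ does not change $f$ on normalized pairs, so we may assume $\bar f\ge0$. The trace channel, \eqref{eq:reverse} and continuity give
\begin{equation}\label{eq:fbound}
0\le f(z)\le\Tr p\cdot\max\{\bar f(\ell(z)),\bar f(r(z))\}\qquad\text{for }z=(Q,p).
\end{equation}
Translate the move $w_+\to w_+'$ of \eqref{eq:boost} by a large $\tau$. Bound its input by \eqref{eq:fbound}. Bound its output from below by a two-outcome measurement along a vector attaining $r(w_+')$. This gives $\bar f(\tau+\gamma)\le C\bar f(\tau)$ for all large $\tau$. The move $w_-\to w'_-$ gives the corresponding bound at $-\infty$. Hence $\bar f(\tau)\le Ce^{C|\tau|}$.

Fix a nontrivial normalized pair $z=(Q,p)$ and put $y=\log p$ and $u=\log Q-\log p$. Let $\mu$ be the measure in Stahl's theorem. It is normalized, as one sees at $s=0$ and $s=1$. We claim that
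\begin{equation}\label{eq:bmv}
f(z)=\int\bar f\,d\mu.
\end{equation}
For $0\le b\le1$ define
\[
U_b(s,\tau)=f\bigl(e^{y+(s+b)u+\tau},\,e^{y+su}\bigr)-\int e^{sa}\,\bar f(ba+\tau)\,d\mu(a).
\]
Both terms solve $\partial_bU=\partial_s\partial_\tau U$. For the second this is immediate. For the first it is \eqref{eq:pde}, with $X$ the variation of $p$ that moves $\log p$ along the fixed matrix $u$. In the coordinates $(\log Q,\log p)$ that equation has constant coefficients, so by mollification and continuity it restricts to the affine family in question.

We have $U_0=0$ by the choice of $\mu$. By \eqref{eq:fbound}, $U_b$ has at most exponential growth in $(s,\tau)$, uniformly in $b$. Let $G_b$ be the centered Gaussian density on $\R^2$ with both variances $2$ and covariance $1-b$. Then $\partial_bG_b=-\partial_s\partial_\tau G_b$, so $U_b*G_b$ is independent of $b$, and $U_1*G_1=0$. This says that the two-sided Laplace transform of $U_1G_1$ vanishes. Hence $U_1=0$, and evaluation at the origin gives \eqref{eq:bmv}.

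Choose finitely supported normalized measures $\mu_n^-\preceq\mu\preceq\mu_n^+$ on $\conv\supp\mu$ that converge weakly to $\mu$. They are obtained from a fine grid by collapsing the mass of each cell to one point, or by spreading it to the two ends, while preserving the integral of $e^a$. Let $\beta$ be the normalized measure on the two points $\pm(1+\|u\|)$. Then $\mu_n^+\preceq(1-\theta)\beta+\theta\delta_0$ for small $\theta>0$. Let $z_n^-$ and $z_n^+$ be classical pairs with measures
\[
(1-\tfrac1n)\mu_n^-+\tfrac1n\delta_0\qquad\text{and}\qquad(1-\tfrac1n)\mu_n^++\tfrac1n\beta.
\]
By \eqref{eq:bmv}, $f(z)>0$ implies $f(z)>f(z_n^-)$, and $f(z_n^+)>0$ implies $f(z_n^+)>f(z)$. So \eqref{eq:criterion} yields
\begin{equation}\label{eq:sandwich}
A(z_n^-)\le A(z)\le A(z_n^+).
\end{equation}
Taking $n=1$ bounds $A(z)$ by a nondecreasing function of $\|\log Q-\log p\|$.

Now consider the states
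\[
Q_N\propto\exp\begin{pmatrix}0&1\\1&-N\end{pmatrix},\qquad
p_N\propto\exp\begin{pmatrix}0&0\\0&-N\end{pmatrix}.
\]
Since $\log Q_N-\log p_N$ is bounded, so is $A(Q_N,p_N)$. By (M), $A$ is also bounded on the diagonals of these pairs. But $(Q_N)_{22}\sim N^{-2}$ and $(p_N)_{22}\sim e^{-N}$. On the diagonals, therefore, $h\to\infty$ and $R_\alpha\to\infty$ for every $\alpha\in(1,\infty]$. By Fatou's lemma, $\varphi=0$ and $m((1,\infty])=0$ in \eqref{eq:classical}. Exchanging $Q_N$ and $p_N$ gives $m([-\infty,0))=0$.

Finally, $\Tr\exp(\alpha\log Q+(1-\alpha)\log p)=\int e^{\alpha a}\,d\mu$ for all $\alpha$. Hence $R_\alpha(z_n^\pm)\to R_\alpha(z)$ boundedly on $[0,1]$; at the endpoints use the derivative of this identity. Letting $n\to\infty$ in \eqref{eq:sandwich} proves (a).
\end{proof}

\section{Sharpness of the hypotheses}\label{sec:sharp}

\begin{example}[(M) is needed]
If $A$ satisfies (V) for any of the rules, so does $A(Q,p)+a(Q)-a(p)$ for arbitrary $a$, with $B$ replaced by $B-a(Q)$. There are also nonnegative examples. Classically, let $P$ be the orthogonal projection that removes constants, and put $A=\|P(\log Q-\log p)\|_2^2$. Then (V) holds with $B=-2\langle Pu,\log Q\rangle$. Splitting every point into two equal halves doubles $A$, so $A$ is not of the form \eqref{eq:classical}.
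\end{example}

\begin{example}[(V) is needed]
The trace distance satisfies (M) and is bounded. Every nonzero divergence in the two theorems is unbounded, already on two points.
\end{example}

\begin{example}[Two points do not suffice]
On a two-point set, $A(Q,p)=(Q_1-p_1)^2$ does not increase under $2\times2$ stochastic matrices. Define $B$ by $\partial B/\partial Q_1=2((\pi_{Q,-u})_1-Q_1)$. The derivative of $A+B$ is then $2((\pi_{Q,-u})_1-p_1)$, which changes sign from negative to positive at the target. So (V) holds on this set, although $A$ is bounded and nonzero.
\end{example}

\begin{example}[The Hilbert term cannot be omitted]
The classical divergence $D(Q\,\|\,p)+h(Q,p)^2$ satisfies (M) and (V), with a unique minimizer. It is not additive, because $h$ is. So Corollary~\ref{cor:additive} fails without its boundedness assumption.
\end{example}

\section{Discussion}\label{sec:discussion}

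\begin{remark}[Why the orders are one half and two]
On functions of degree $\alpha$ in $Q$, equation \eqref{eq:pde} describes parallel transport over the positive cone for a multiple of the connection form $g^{-1}dg$. The multiple is $\alpha$ for the L\"uders rule and $(\alpha-1)/\alpha$ for the Petz rule. By \eqref{eq:curv} the connection is flat when the multiple is $0$ or $1$. Otherwise \eqref{eq:curv2} generates all traceless matrices, unless the multiple is $\frac12$. That exceptional value gives $\alpha=\frac12$ and $\alpha=2$ respectively. For commuting matrices the brackets vanish and every order survives.
\end{remark}

\begin{remark}[The accuracy term]
If $Q$ and $Q'$ are the targets of $p$ and $p'$ under the same $u$, then (V) gives
\[
A(Q,p)-A(Q',p)\le B(Q',u)-B(Q,u)\le A(Q,p')-A(Q',p').
\]
When $A$ is continuously differentiable, as in Theorem~\ref{thm:quantum}, this determines the derivative of $B$ in $Q$. So $B$ is unique up to a function of $u$, and that theorem classifies the whole objective.
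\end{remark}

\begin{remark}[The optimal value]
Classically, the minimum of $R_\alpha+B_\alpha$ for real $\alpha\ne0$ is $-(c_\alpha/\alpha)\Psi_p(\alpha u)$. All these objectives return the same posterior, but they evaluate the partition function at different temperatures. The condition on the value in \cite{Rubin} selects $\alpha=1$.
\end{remark}

\begin{remark}[Scope]
The proofs use systems of arbitrarily large finite size. We have not classified the solutions in one fixed dimension, nor treated singular states or infinite-dimensional systems.
\end{remark}

\end{document}
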